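\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}
\usepackage{thmtools,thm-restate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Rl}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\e}{\operatorname{\mathbb{E}}}
\newcommand{\prob}{\mathbb{P}}

\title{Euclidean distance compression in two or more passes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $n$ points in the unit ball with minimum distance at least $2^{-L}$, and let $k\approx\epsilon^{-2}\log n$. An algorithm that holds the whole set can record all pairwise distances up to a factor $1\pm\epsilon$ with $O(k+\log L)$ bits per point. An algorithm that sees each point once needs $\Omega(kL)$ bits per point. We show that a second pass closes this gap when the minimum distance is at least $n^{-O(1)}$: two passes and $O(k)$ bits of memory per point suffice.

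More generally, for every fixed $p\ge2$ the memory per point needed with $p$ passes is of order $k+(kL)^{1/(2p-1)}$. Our upper and lower bounds agree up to a constant factor outside one range of $L$, and up to a factor $O(\log\log n)$ inside it. The lower bound assumes that $n$ is large, $n^{-1/3}\le\epsilon\le1/40$, and the dimension is at least a constant times $k$. The algorithms succeed with probability $0.9$. We count only the memory carried from one point to the next; random numbers and computation are free.
\end{abstract}

\section{Introduction}

A random projection to $O(\epsilon^{-2}\log n)$ dimensions preserves the squared distances among $n$ points up to a factor $1\pm\epsilon$ \cite{JL}. After rounding, the projected points form a \emph{sketch}, a string of bits from which the distances can be estimated. The rounding must be fine enough for the closest pair, so the size of the sketch depends on $\log(1/m)$, where $m$ is the minimum distance.

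Leroux and Rademacher \cite{LR} replace projection and rounding by a composition of random sign maps. For suitably separated points on the sphere they use about $\epsilon^{-2}\log n\,(\log\frac1m)^{2.3}$ bits per point, and they ask whether a variation of their method can lower the exponent. They also describe a dilemma. A method that treats the points one at a time cannot bring the exponent below $1$, by a lower bound of Molinaro, Woodruff and Yaroslavtsev \cite{MWY}. The optimal sketch of Indyk and Wagner \cite{IW22} has only an additive term $\log\log\frac1m$, but it is computed from the entire set. It thus seems that to compress optimally one must first have room for a much larger representation.

We show that it is enough to read the data twice, and we determine the exponent of $\log(1/m)$ for every fixed number of passes.

The input is a sequence of at most $n$ points in the unit ball of $\Rl^d$, with pairwise distances at least $2^{-L}$ for a given integer $L\ge2$. A \emph{$p$-pass algorithm with $M$ bits of memory} reads the sequence $p$ times in the same order and keeps only $M$ bits from one point to the next. It has read-only access to random numbers that are independent of the input, and its computation is unrestricted. It \emph{succeeds} if from its final memory it reports all squared distances up to a factor $1\pm\epsilon$. Throughout,
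\[
k=\lceil\epsilon^{-2}\log n\rceil .
\]

\begin{restatable}{theorem}{upperthm}\label{thm:upper}
Fix $p\ge2$. For all $n\ge2$, $L\ge2$, $d\ge1$ and $0<\epsilon\le1/2$ there is a $p$-pass algorithm that succeeds with probability at least $0.9$ and uses
\[
O\Bigl(n(kL)^{1/(2p-1)}+nk\log(2+\theta\log n)\Bigr)
\]
bits of memory, where $\theta=\min\{1,L/k^{2p-2}\}$. The constant depends only on $p$.
\end{restatable}

Taking $p=2$ gives the following.

\begin{corollary}\label{cor:two}
If $L=O(\epsilon^{-4}\log n)$, and in particular if the minimum distance is at least $n^{-O(1)}$, then two passes and $O(\epsilon^{-2}n\log n)$ bits of memory suffice for success with probability $0.9$.
\end{corollary}

For constant $\epsilon$ and minimum distance $1/n$, the memory therefore falls from $\Theta(n\log^2n)$ with one pass to $\Theta(n\log n)$ with two. The latter is the size of the smallest sketch, however it is computed. Our second theorem shows that the whole tradeoff is essentially the best possible.

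\begin{restatable}{theorem}{lowerthm}\label{thm:lower}
Fix $p\ge1$. Let $n$ be sufficiently large in terms of $p$, let $n^{-1/3}\le\epsilon\le1/40$ and $L\ge2$, and let $d\ge C_0k$ for a suitable absolute constant $C_0$. A $p$-pass algorithm that succeeds with probability at least $2/3$ on every input uses
\[
\Omega\Bigl(n(kL)^{1/(2p-1)}+nk\Bigr)
\]
bits of memory. The constant depends only on $p$.
\end{restatable}

The two bounds agree up to a constant factor unless
\[
k^{2p-2}/\log n<L<k^{2p-2}(\log\log n)^{2p-1}.
\]
In this range they differ by a factor of $O(\log\log n)$, which we have not been able to remove. We make no claim about running time: our decoder inverts linear hash functions by exhaustive search.

\subsection{The sketch and the recovery of $\|x-y\|^2$}

The sketch describes a weighted graph $H$ on the points. Let $G$ be a Gaussian matrix with $O(k)$ rows. For every edge $uv$ of weight $s$, the sketch supplies two independent unbiased estimates of $Gu-Gv$, with error at most $2s$ in each coordinate. To recover $\|x-y\|^2$, we add the estimates along a shortest path from $x$ to $y$ and take the inner product of the two sums. This has relative error $\epsilon$ as soon as the path has weight $O(\|x-y\|)$.

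There are two kinds of edges. A point may be \emph{marked} at a scale $s$. It then stores a short hash of its image under $G$, rounded to precision $s$, and any two nearby points marked at that scale form an edge. In addition, $O(n)$ pairs are \emph{designated}. The two points of such a pair use the passes to find a suitable precision for their own edge.

\subsection{Intuition behind the construction}

Consider one designated pair. In $p$ passes its points can exchange $2p-1$ messages through the memory. With $b$ bits, each of the first $2p-2$ messages divides the number of possible scales of $\|x-y\|$ by about $b$. The last message pays $k$ bits for each scale that remains. Balancing $b$ against $kL/b^{2p-2}$ gives $b=(kL)^{1/(2p-1)}$. This search often errs, so we store only one linear hash of the differences of all designated pairs. Its length is governed by the average error rather than the largest one.

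The main difficulty is to reduce all pairs to $O(n)$ pairs during the first pass, when the lower bound of \cite{MWY} prevents us from knowing the distances. We build a hierarchy of nets in which a point stores reliable information at only a few scales, and unreliable information at the others. Some points are then misplaced. We arrange that each mistake involves few points, and that these learn of it no later than their second visit, when they can store the missing information.

For the lower bound we hide each of $n/2$ pairs at its own random scale. The first $2p-2$ messages leave many scales nearly indistinguishable. The last message must then carry $\Omega(k)$ bits about most of those scales, for otherwise some pair is estimated incorrectly.

\subsection{Previous work on distance compression}

The threshold sketches of Kushilevitz, Ostrovsky and Rabani \cite{KOR} give $O(kL)$ bits per point. Matching one-way lower bounds are due to Jayram and Woodruff \cite{JW} and to \cite{MWY}, so the case $p=1$ of Theorem~\ref{thm:lower} is essentially known. Alon and Klartag \cite{AK} found the optimal size for additive error. Indyk and Wagner \cite{IW17,IW22} found the optimal size $\Theta(k+\log L)$ per point for relative error, and in \cite{IW18} they treated query points unknown to the encoder. To our knowledge, no earlier algorithm attains the optimal size in a constant number of passes when $L=\Theta(\log n)$, and no tradeoff between passes and memory was known for this problem.

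\subsection{Techniques from earlier work}

Randomized rounding was used for this purpose in \cite{AK}. Summing rounded displacements and multiplying two independent copies comes from \cite{IW22}. Our probes are threshold sketches in the style of \cite{KOR}, with modular quantization as in \cite{Bou}. Our hierarchy is a version of navigating nets and cover trees \cite{KL,BKL} that tolerates errors. Recovering a difference from linear hashes goes back to K\"orner and Marton \cite{KM}.

The exponent $1/R$ for $R$ messages is familiar from round elimination for the greater-than function \cite{MNSW,SV}. Our lower bound also uses the direct sum method of \cite{BJKS} and the idea from \cite{MWY} that solving $n$ instances forces error $O(1/n)$ on a typical one, if aborting is allowed. Its basic problem is to detect a small correlation, as in \cite{HLPS}.

\subsection{Outline of the paper}

Section~\ref{sec:graph} constructs $H$. Section~\ref{sec:recovery} treats the designated pairs and proves Theorem~\ref{thm:upper}. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}. Two elementary lemmas are in the appendix.

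\subsection{Notation and preliminaries}

Logarithms are natural unless a base is shown. Implied constants and the letters $c,C$ may depend on $p$. For the upper bound we put
\[
b=k+(kL)^{1/(2p-1)},
\]
and we assume without loss of generality that $n$ is large in terms of $p$.

A \emph{probe} of scale $s$ and size $t$ uses independent standard Gaussian vectors $Z_1,\dots,Z_t$. Its value at $x$ consists of the $t$ numbers $\lfloor\langle Z_a,x\rangle/4s\rfloor\bmod8$. Two values \emph{disagree} in a coordinate if their difference there is not $0$ or $\pm1$ modulo $8$. The verdict on $x,y$ is \emph{far} if at least $t/4$ coordinates disagree, and \emph{near} otherwise. By Lemma~\ref{lem:probe} there is an absolute constant $\kappa\ge2$, a power of two, such that for $r=\|x-y\|$,
\begin{equation}\label{eq:probe}
\prob(\text{far})\le e^{-ts^2/r^2}\quad\text{if }r\le s,
\qquad
\prob(\text{near})\le e^{-t/25}\quad\text{if }r\ge\kappa s .
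\end{equation}
We call these two outcomes \emph{wrong}. Once the value at $x$ is stored, the verdict is available whenever $y$ is being read, or if the value at $y$ is stored too.

The \emph{admissible} scales are the numbers $2^i$ with $i\in\ZZ$ and $|i|\le CL$. For each of them we fix one \emph{strong probe} of size $O(\log(nL))=O(b)$, shared by all points. With probability at least $0.99$, no strong probe is wrong on any pair of input points. In Sections~\ref{sec:graph} and~\ref{sec:recovery} we condition on a choice of strong probes with this property.

\section{The construction of the graph $H$}\label{sec:graph}

A \emph{mark} is a pair $(x,s)$, where $x$ is an input point and $s$ an admissible scale. With each mark we store the value at $x$ of the strong probe of scale $s$. Given marks and designated pairs, define $H$ as follows. A designated pair $x,y$ is an edge of weight $\|x-y\|$. Two points marked at scale $s$ form an edge of weight $s$ if the strong probe of that scale says near. Write $d_H$ for the shortest path distance. This section proves the following reduction.

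\begin{theorem}\label{thm:graph}
In two passes and with $O(nb)$ bits of memory in expectation, one can choose $O(n)$ designated pairs and an expected $O(n)$ marks so that $d_H(x,y)=O(\|x-y\|)$ for all input points $x,y$. Every pair is designated when its later point is read in the first pass. Every mark is placed while its point is being read.
\end{theorem}

\subsection{Tasks}

A \emph{task} consists of a subsequence $V$ of the input, its \emph{members}, and two scales $s_-<s_+$. Whether a point is a member is decided when it is first read. The task is \emph{solved with constant $K$} if
\begin{equation}\label{eq:solved}
d_H(x,y)\le K\max\{\|x-y\|,s_-\}\qquad\text{for all }x,y\in V\text{ with }\|x-y\|\le s_+.
\end{equation}
We must solve the root task, which contains all points and has $s_-=2^{-L}$, $s_+=2$.

Let $B_0=\lceil\log_2(100\kappa^2)\rceil$ and $T=\lceil4(L+1)^{1/(4p)}\rceil$. The \emph{length} of a task is $\ell=\log_2(s_+/s_-)$. If $\ell\le2B_0$, we mark every member at scale $s_+$, which solves the task with constant $4^{B_0}$. Otherwise put
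\[
B=\max\{B_0,\lceil\ell/T\rceil\},\qquad \sigma_i=4s_+2^{-Bi}.
\]
Thus $\sigma_i\ge100\kappa^2\sigma_{i+1}$. For $0\le j<T$ we create a subtask with scales $\sigma_{j+1}<\sigma_{j-1}$ and a set of members $V_j\subseteq V$ defined below. Its length is $2B\le\max\{2B_0,4\ell/T\}$. The recursion therefore has depth at most $4p$, and all scales that occur are admissible if $C$ is large enough. Empty tasks are not stored.

Fix a task with $\ell>2B_0$. Write $x\sim_iy$ if the strong probe of scale $\sigma_i$ says near. Then
\[
\|x-y\|\le\sigma_i\ \Longrightarrow\ x\sim_iy\ \Longrightarrow\ \|x-y\|\le\kappa\sigma_i\ \Longrightarrow\ x\sim_{i'}y\text{ for }i'<i .
\]

\subsection{The first pass}

Each member $x$ receives a \emph{level} $\lambda(x)\in\{0,\dots,T+2\}$. It is marked at scale $s_-$, and it stores the strong probes of scales $\sigma_{\lambda(x)-2}$, $\sigma_{\lambda(x)}$ and $\sigma_{\lambda(x)+1}$. For $1\le i\le T+1$ it also stores its $i$th \emph{weak probe}, of scale $\kappa\sigma_i$ and size $\lceil125\log L\rceil$. Weak probes use fresh Gaussian vectors for each task, member and index. By \eqref{eq:probe}, a weak probe is wrong on a given pair with probability at most $L^{-5}$.

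A member $x$ with $\lambda(x)\le T$ \emph{covers} $y$ if $x\sim_{\lambda(x)}y$, and \emph{surrounds} $y$ if $x\sim_{\lambda(x)+1}y$. Surrounding implies covering. The earlier members that surround $y$ are its \emph{hosts}. When a member $y$ is read we do three things.

\begin{enumerate}
\item Give a score to each earlier member $x$ that covers $y$. If $x$ is not a host, its score is $\lambda(x)$. If $x$ is a host, its score is the largest $i\ge\lambda(x)+1$ such that the $i$th weak probe of $x$ says near on $x,y$, or $\lambda(x)+1$ if there is no such $i$. The \emph{parent} $\pi(y)$ is a member with the largest score, and $\lambda(y)$ is that score plus one. If no earlier member covers $y$, then $\lambda(y)=0$ and there is no parent.
\item Designate the pairs formed by $y$ and its three hosts of largest level, or all its hosts if there are fewer.
\item Put $y$ in $V_j$ if $j\le\lambda(y)\le j+3$. Also put $y$ in $V_j$ if some earlier $z\in V_j$ has $z\sim_jy$ and no earlier $z\in V_j$ has $z\sim_{j+2}y$. For this purpose, members of $V_j$ store the strong probes of scales $\sigma_j$ and $\sigma_{j+2}$.
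\end{enumerate}

Whatever the weak probes say, an earlier member that covers $y$ has level less than $\lambda(y)$, and a host has level at most $\lambda(y)-2$. It follows that
\begin{equation}\label{eq:distinct}
\text{distinct members that surround the same point have distinct levels.}
\end{equation}
Indeed, two such members of level $i$ would be within $2\kappa\sigma_{i+1}\le\sigma_i$ of each other, so the earlier would cover the later.

\begin{lemma}\label{lem:count}
$\sum_j|V_j|\le12|V|$.
\end{lemma}
\begin{proof}
The first rule in step 3 contributes at most $4|V|$. Let $Y_j$ be the set of points that enter $V_j$ by the second rule. Their pairwise distances exceed $\sigma_{j+2}$, and each $y\in Y_j$ has a witness $z\in V$ with $\sigma_{j+2}<\|y-z\|\le\kappa\sigma_j$.

Choose maximal $\sigma_i$-separated subsets $N_i$ of $V$ with $N_{-1}\subseteq N_0\subseteq\cdots$. Let $\bar y,\bar z$ be nearest points of $N_{j+3}$ to $y,z$. The map $y\mapsto\bar y$ is injective on $Y_j$, and $0<\|\bar y-\bar z\|<\sigma_{j-1}/2$. If $\bar y\notin N_{j-1}$, charge $y$ to $\bar y$. Otherwise $\bar z\notin N_{j-1}$, and we charge $y$ to $\bar z$. A point is charged at most once in the first way. It is also charged at most once in the second way, because at most one point of $N_{j-1}$ is at distance less than $\sigma_{j-1}/2$ from it. Hence $|Y_j|\le2|N_{j+3}\setminus N_{j-1}|$, and these numbers sum to at most $8|V|$.
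\end{proof}

\subsection{The second pass}

Wrong verdicts cause two kinds of defects. A member $y$ with a parent is a \emph{stray} if $y\not\sim_{\lambda(y)-2}\pi(y)$. Two distinct members $x,y$ of level at most $T$ are \emph{twins} if $x\sim_{\max\{\lambda(x),\lambda(y)\}}y$.

The parent of a stray $y$ is one of its hosts, since any other parent has level $\lambda(y)-1$ and covers $y$. Of two twins, the earlier covers the later. It therefore has the smaller level, and so is a host of the later one.

We \emph{flag} the following members:
\begin{enumerate}[label=(F\arabic*)]\item every host $x$ of a member $y$ such that $\pi(y)$ is also a host of $y$ and $\lambda(x)>\lambda(\pi(y))$;
\item both members of every pair of twins;
\item every stray, its parent, and every later member that surrounds it.
\end{enumerate}
Each member knows whether it is flagged when it is read for the second time. Flags of type (F1) are set in the first pass. In the second pass, the earlier of two twins detects the pair from the stored probe of the later one. A parent detects a stray in the same way and records this fact. When the stray is read, it finds the later members that surround it from their stored probes.

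The second pass places two kinds of marks. First, each flagged member is marked at every admissible scale. Second, for each flagged $z$, each $j$ and each admissible $s$, we mark at scale $s$ the first member of $V_j$ after $z$ on which, paired with $z$, the strong probe of scale $s$ says near. If it exists, this member is the \emph{responder} for $(z,j,s)$. It can be recognized because $z$ has already stored all its strong probes.

\begin{lemma}\label{lem:flags}
Given $V$, the expected number of flagged members is $O(T^3L^{-5}|V|)$, and the expected number of marks placed by the task is $O(|V|)$.
\end{lemma}
\begin{proof}
Call $y$ \emph{bad} if, for some host $x$ of $y$, a weak probe of $x$ is wrong on $x,y$. The sequence $V$ depends only on the ancestors of the task. Whether $x$ is a host of $y$ is determined by $V$ and the weak probes of members before $x$, so it is independent of the weak probes of $x$. By \eqref{eq:distinct} there are at most $T+1$ hosts. Hence $y$ is bad with probability at most $(T+1)^2L^{-5}$.

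Suppose that $y$ is not bad. A host with score $i$ is then within $\kappa^2\sigma_i$ of $y$. In particular $y$ is not a stray. Nor is $y$ the later of two twins: the earlier one would be a host within $\kappa\sigma_{\lambda(y)}$ of $y$, and would have score at least $\lambda(y)$. If $x$ is flagged by (F1) on account of this $y$, then the score of $\pi(y)$ is at least that of $x$, and hence at least $\lambda(x)+1$. Therefore
\[
\|x-\pi(y)\|\le(\kappa+\kappa^2)\sigma_{\lambda(x)+1}\le\sigma_{\lambda(x)},
\]
so $x$ and $\pi(y)$ are twins.

Thus every flagged member is bad or surrounds a bad member. By \eqref{eq:distinct}, there are at most $T+2$ flagged members per bad one. Each flagged member causes $O(TL)$ marks, and $T=O(L)$.
\end{proof}

\subsection{Short paths}

The next lemma holds for every outcome of the weak probes.

\begin{lemma}\label{lem:paths}
If all subtasks are solved with constant $K'\ge1$, then the task is solved with constant $24\kappa K'$.
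\end{lemma}
\begin{proof}
Let $x,y\in V$ and $r=\|x-y\|\le s_+$. If $r\le s_-$, there is an edge of weight $s_-$. For $r>s_-$ we will find members $\tilde x,\tilde y$ such that
\begin{equation}\label{eq:reps}
\|x-\tilde x\|\le r/4,\qquad\|y-\tilde y\|\le r/4,\qquad d_H(\tilde x,\tilde y)\le12\kappa K'r.
\end{equation}
This suffices. With $K=24\kappa K'$, induction on the distance bounds each of $d_H(x,\tilde x)$ and $d_H(y,\tilde y)$ by $\max\{Kr/4,s_-\}=Kr/4$, and so $d_H(x,y)\le Kr$.

Choose $j$ with $\sigma_{j+1}/4<r\le\sigma_j/4$. Then $0\le j<T$, and $\kappa\sigma_{j+2}\le r/25$. Starting from $x$, move from each member to its parent until reaching a member $v$ of one of these types:
\begin{enumerate}[label=(\alph*)]
\item $j\le\lambda(v)\le j+3$, so that $v\in V_j$;
\item $\lambda(v)\le j-1$;
\item $v$ is a stray and $\lambda(\pi(v))\le j$.
\end{enumerate}
Levels strictly decrease, so this process stops. A step from a member $v$ that is not a stray has length at most $\kappa\sigma_{\lambda(v)-2}$, with $\lambda(v)\ge j+4$. A step from a stray has length at most $\kappa\sigma_{\lambda(\pi(v))+1}$, with $\lambda(\pi(v))\ge j+1$. Summing two geometric series, we end at a member $x'$ within $4\kappa\sigma_{j+2}$ of $x$. Define $y'$ from $y$ in the same way. Then $x'\ne y'$ and $\|x'-y'\|\le2r\le\sigma_j/2$. Let $s$ be the least power of two with $s\ge\|x'-y'\|$, so that $s\le4r$.

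We use the following observation twice.
\begin{quote}
$(*)$ If $x'$ has type (b), then it surrounds $y'$. If also $y'$ has a host $z$ with $\lambda(x')<\lambda(z)\le j$, then $x'$ is flagged.
\end{quote}
The first claim holds because $\sigma_j\le\sigma_{\lambda(x')+1}$. For the second, $\|x'-z\|\le\sigma_j/2+\kappa\sigma_{\lambda(z)+1}\le\sigma_{\lambda(z)}$, so $x'$ and $z$ are twins.

\emph{Case 1: one of $x',y'$ has type (a).} Let it be $y'$, taking the earlier one if both qualify.

If $x'$ is later than $y'$, then step 3 of the first pass gives $\tilde x\in V_j$ within $\kappa\sigma_{j+2}$ of $x'$, possibly $x'$ itself. So $\|x-\tilde x\|\le r/5$. Subtask $j$ gives $d_H(\tilde x,y')\le K'\max\{2r,\sigma_{j+1}\}\le4K'r$, and we take $\tilde y=y'$. In all remaining cases we take $\tilde x=x'$ and $\tilde y=y'$.

If $x'$ is earlier and flagged, then the responder $v$ for $(x',j,s)$ exists, because $y'$ is eligible. There is an edge $x'v$ of weight $s$, and $\|v-y'\|\le(\kappa+1)s\le8\kappa r\le\sigma_{j-1}$. Subtask $j$ gives $d_H(x',y')\le4r+8\kappa K'r$.

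If $x'$ is earlier and not flagged, then it has type (b) and is a host of $y'$. By $(*)$, every host of larger level has level at least $j+1$. Hosts of $y'$ have distinct levels, all at most $\lambda(y')-2\le j+1$. Hence the pair $x',y'$ was designated, and $d_H(x',y')\le2r$.

\emph{Case 2: neither has type (a).} We show that both are flagged, so that they form an edge of weight $s$. Two members of type (b) are twins, and members of type (c) are flagged. So suppose that $x'$ has type (b) and $y'$ has type (c). If $x'$ is later, it is flagged by (F3). If it is earlier, then $x'$ and $\pi(y')$ are both hosts of $y'$. If they coincide, use (F3). If $\lambda(x')>\lambda(\pi(y'))$, use (F1). If $\lambda(x')<\lambda(\pi(y'))$, use $(*)$. By \eqref{eq:distinct} there is no other possibility.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
All tasks run during the same two passes: a point that enters $V_j$ is inserted into subtask $j$ at once. The depth is at most $4p$, so Lemma~\ref{lem:paths} solves the root task with a constant depending only on $p$. By Lemma~\ref{lem:count} there are $O(n)$ memberships in total. Each creates at most three designated pairs and occupies $O(\log(nL)+T\log L)=O(b)$ bits, including the names of the point and the task. By Lemma~\ref{lem:flags} the expected number of marks, flags and records of responders is $O(n)$, and each occupies $O(b)$ bits.
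\end{proof}

\section{The recovery of $\|x-y\|^2$}\label{sec:recovery}

The proof of Theorem~\ref{thm:upper} has two more steps. We first find, for each designated pair, a precision that is very unlikely to exceed its distance and is not much smaller on average. We then attach estimates to the edges of $H$.

\subsection{The precision of a designated pair}

\begin{lemma}\label{lem:precision}
With an expected $O(nb)$ further bits of memory, one can compute a power of two $s_{xy}$ for each designated pair $x,y$, by the time its earlier point is read in pass $p$. Conditionally on the construction of Section~\ref{sec:graph}, and with $r=\|x-y\|$,
\[
\prob(s_{xy}>r)=O(n^{-3}),\qquad
\e\log\Bigl(2+\frac r{s_{xy}}\Bigr)=O\Bigl(\frac L{b^{2p-2}}+\log(2+\theta\log n)\Bigr).
\]
\end{lemma}
\begin{proof}
A \emph{ruler} with integer center $a$ and width $W\ge1$ is the following collection of independent probes. For each integer $i\in[-1,L]$ put
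\[
\tau(i)=\frac{bW}{(W+|i-a|)^2},\qquad t_i=\max\{1,\lfloor\tau(i)\rfloor\}.
\]
Independently with probability $\min\{1,\tau(i)\}$, include a probe of scale $2^{-i}$ and size $t_i$. The expected total size is at most $\sum_i\tau(i)\le3b$. One point stores the values of these probes. The other computes the \emph{reading}, which is the least $i$ whose probe says far, or $L$ if there is none.

Let $x$ be the earlier point. We use $2p-2$ rulers. Ruler $h$ has width $W_h=\max\{1,L/b^{h-1}\}$ and center $a_h$, where $a_1=0$ and $a_{h+1}$ is the reading of ruler $h$. In pass $q<p$, the point $x$ stores ruler $2q-1$ and the point $y$ stores ruler $2q$. Ruler 1 does not depend on the pair, so every point stores one when it is first read. In pass $p$, the point $x$ obtains the last reading $a_{2p-1}$.

Put $j=\log_2(1/r)\in[-1,L]$ and $u_h=1+|a_h-j|/W_h$. We claim that all moments of $u_1,\dots,u_{2p-1}$ are bounded in terms of $p$ and the order of the moment. Clearly $u_1\le2$. Condition on $a_h$, and abbreviate $u=u_h$, $W=W_h$ and $W'=W_{h+1}=\max\{1,W/b\}$. If $0\le i-j\le\sqrt b\,W'$, then
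\[
\tau(i)\ge\frac{bW}{(uW+\sqrt b\,W')^2}\ge\frac14\min\Bigl\{\frac b{u^2W},\frac W{W'^2}\Bigr\}\ge\frac1{4u^2W'}.
\]
By \eqref{eq:probe}, each such $i\le L$ with $i\ge j+\log_2\kappa$ independently produces the verdict far with probability at least $c/(u^2W')$. Each $i<j$ does so with probability at most $\exp(-4^{j-i})$. Consequently
\[
\prob(u_{h+1}>1+z\mid a_h)\le C\exp(-cz/u^2)\qquad(0\le z\le\sqrt b).
\]
Also $u_{h+1}\le L+2\le3b^{2p}$ always. Hence for all $z\ge1$ the probability above is at most $C\exp(-cz^{1/(4p)}/u^2)$. Integration gives $\e(u_{h+1}^q\mid a_h)\le C_qu_h^{8pq}$ for every $q\ge1$, and the claim follows by induction.

From now on $\tau$ and $t_i$ refer to the last ruler. With $i=a_{2p-1}$, let $s_{xy}$ be the largest power of two not exceeding
\[
2^{-i}\min\Bigl\{1,\sqrt{t_i/(6\log n)}\Bigr\}.
\]
If $s_{xy}>r$, then some probe with $i<j$ and $t_i4^{j-i}>6\log n$ said far. By \eqref{eq:probe} this has probability at most $\sum_{i<j}n^{-3}\exp(-4^{j-i}/2)=O(n^{-3})$.

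For the expectation, again with $i=a_{2p-1}$,
\[
\log(2+r/s_{xy})=O\bigl(|i-j|+\log(2+t_i^{-1}\log n)\bigr).
\]
The claim gives $\e|i-j|=O(W_{2p-1})=O(1+L/b^{2p-2})$. Moreover
\[
t_i^{-1}\le\min\{1,2/\tau(i)\}\le2(u_{2p-2}+u_{2p-1})^2\min\{1,W_{2p-2}/b\}.
\]
Since $b\ge k\ge\log n$, we have $\min\{1,W_{2p-2}/b\}\log n\le1+\theta\log n$. Another use of the claim finishes the proof.
\end{proof}

\subsection{Estimates along paths}

\upperthm*
\begin{proof}
Run the procedures of Theorem~\ref{thm:graph} and Lemma~\ref{lem:precision}, and change the weight of each designated edge to $s_{xy}$. The weighted graph is then known to the decoder. With probability $1-O(n^{-2})$ no weight has increased, so $d_H(x,y)\le K\|x-y\|$ for all pairs, with $K$ depending only on $p$.

Let $G$ be an $N\times d$ standard Gaussian matrix, where $N=Ck$ and $C$ is large in terms of $K$. For each input point $x$ and scale $s$ define
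\[
Q_s(x)=\bigl(\lfloor Gx/s+U_{x,s}\rfloor,\ \lfloor Gx/s+U'_{x,s}\rfloor\bigr)\in\ZZ^{2N},
\]
where the $U_{x,s},U'_{x,s}$ are independent and uniform in $[0,1)^N$. All of this is independent of the probes and rulers. Given $G$, each half of $sQ_s(x)$ has mean $Gx$ and error at most $s$ in each coordinate.

With probability at least $0.99$, every pair satisfies $\|G(x-y)\|_1\le2N\|x-y\|$. By concavity of the logarithm, the vector $v=Q_s(x)-Q_s(y)$ then satisfies
\begin{equation}\label{eq:size}
\sum_{a=1}^{2N}\log(2+|v_a|)\le2N\log\bigl(4+2\|x-y\|/s\bigr).
\end{equation}
We arrange for the decoder to learn this vector for every edge $xy$, with $s$ equal to the weight of the edge.

If the edge comes from two marks, then $\|x-y\|\le\kappa s$ and the right side of \eqref{eq:size} is $O(k)$. Lemma~\ref{lem:hash} provides a linear hash of $O(k)$ bits that is injective on all such vectors. With each mark $(x,s)$ we store the hash of $Q_s(x)$. The difference of the two hashes determines $v$.

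For the designated edges, concatenate their vectors $v$ into one long vector. By Lemma~\ref{lem:precision}, Markov's inequality and $kL/b^{2p-2}\le b$, with probability at least $0.99$ the right sides of \eqref{eq:size} sum to at most
\[
M_0=C'n\bigl(b+k\log(2+\theta\log n)\bigr).
\]
Lemma~\ref{lem:hash} provides one linear hash of $O(M_0)$ bits that determines the long vector. We compute it in pass $p$. When a point is read, it adds its contribution for each designated pair that contains it. The precisions of these pairs are known by then.

Now fix $x,y$, let $r=\|x-y\|$, and take a shortest path between them, chosen as a function of $H$ alone. Add the vectors $sv$ of its edges, with the appropriate signs. The sum has the form $(A,A')$, where
\[
A=G(x-y)+\xi,\qquad A'=G(x-y)+\xi'.
\]
The decoder reports $N^{-1}\langle A,A'\rangle$.

To analyze this, condition only on the probes and rulers, which fixes the path. Given $G$, the errors $\xi,\xi'$ are independent with mean zero, and their coordinates are at most $2Kr$ in absolute value. Hence the products $A_aA'_a$, $1\le a\le N$, are independent with mean $r^2$. They are bounded in absolute value by $2(G(x-y))_a^2+8K^2r^2$, so their subexponential norm is $O(K^2r^2)$. By Bernstein's inequality,
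\[
\prob\bigl(|N^{-1}\langle A,A'\rangle-r^2|>\epsilon r^2\bigr)\le2\exp(-c\epsilon^2N/K^4)\le n^{-3}.
\]
A union bound covers all pairs.

The expected total size of everything stored is $O(M_0)$. We abort if it exceeds $100$ times this bound. Including the event that a strong probe is wrong, the probability of failure is at most $0.04+O(1/n)\le0.1$.
\end{proof}

\section{The lower bound}\label{sec:lower}

Put $R=2p-1$. If Alice holds the first part of the input and Bob the rest, a $p$-pass algorithm is a protocol with $R$ messages, after which Bob knows the output. We first prove an inequality for a single pair of points, and then apply it to one of $\lfloor n/2\rfloor$ pairs.

\subsection{A correlation at an unknown position}

Let $0<\rho\le1/2$, let $T,T',D$ be positive integers, and put $\Lambda=T^{R-1}T'$. Here $T$ is unrelated to Section~\ref{sec:graph}. Alice and Bob hold strings $X,Y$ of length $\Lambda$ over the alphabet $\{-1,1\}^D$. For $1\le j\le\Lambda$ and $z\in\{0,1\}$, the distribution of \emph{type} $(j,z)$ has independent positions and uniform marginals, with the following joint law. Before position $j$ the two strings are equal. After it they are independent. The $D$ pairs of signs in $X_j,Y_j$ are independent, each with correlation $z\rho$.

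Divide the positions into nested intervals, called \emph{blocks}. The whole string is the block of depth $0$. A block of depth less than $R-1$ splits into $T$ equal blocks. A block of depth $R-1$ splits into $T'$ single positions, which are the blocks of depth $R$.

\begin{lemma}\label{lem:single}
Consider a protocol with public and private coins and $R$ alternating messages $\Pi$, the first and last sent by Alice, after which Bob accepts or rejects. Let $I(j)$ be the mutual information between $\Pi$ and $(X,Y)$ under type $(j,0)$, given $X_{<j}$ and the public coins. Suppose that for each depth less than $R$, the average of $I(j)$ over the first positions $j$ of the blocks of that depth is at most $\bar I$. Let $P_z$ be the acceptance probability under type $(j,z)$ with $j$ uniform. Then for every $\beta>0$,
\[
P_1\le2^R\sqrt{\bar I/T}+\frac{\bar I/T'+1}{\beta}+e^{\rho^2\beta}\sqrt{P_0}.
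\]
\end{lemma}
\begin{proof}
Fix the public coins. All bounds below are concave in the quantities that depend on them, so we may average over the coins at the end.

The probability that the first $t$ messages are $\omega$, on inputs $x,y$, factors as $f^t(x,\omega)g^t(y,\omega)$. Each factor is the probability that one player's private coins are consistent with $\omega$. If Alice sends message $t$, then $g^t=g^{t-1}$, and the sum of $f^t$ over that message is $f^{t-1}$. The symmetric statement holds for Bob. The probability of a full transcript together with acceptance is $f^Rh$, where $0\le h(y,\omega)\le g^{R-1}(y,\omega)$.

A subscript $j$ denotes the average over positions $j,\dots,\Lambda$, so that $f^t_j$ depends only on the first $j-1$ positions and on $\omega$. Let $\mu^t_{j,l}$ be the law of $(w,\omega)$ in which $w$ is a uniform string and $\omega$ has conditional probability $f^t_j(w,\omega)g^t_l(w,\omega)$. This describes the experiment in which Alice copies $w$ before position $j$, Bob copies it before position $l$, and their other symbols are fresh.

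For $j_0\le u\le v\le\Lambda+1$, the definition of mutual information gives
\begin{equation}\label{eq:kl}
\mathrm{KL}(\mu^t_{v,j_0}\,\|\,\mu^t_{u,j_0})=I(\Pi_{\le t};X_u,\dots,X_{v-1}\mid X_{<u})\quad\text{under type }(j_0,0).
\end{equation}
By the chain rule, this quantity is additive over adjacent intervals $[u,v)$, and its total is at most $I(j_0)$. The same holds with the players exchanged.

\emph{The first $R-1$ messages.} For a block $[u,v)$ of depth $t$, let $\Delta_t$ be the diameter in total variation of the set $\{\mu^t_{j,l}:u\le j,l\le v\}$. Thus $\Delta_0=0$. Let $1\le t\le R-1$, suppose by symmetry that Alice sends message $t$, and let $j_0$ be the first position of the parent block. Summing over message $t$ gives
\[
\|\mu^t_{j,l}-\mu^t_{j,j_0}\|_{\mathrm{TV}}
=\frac12\e_w\sum_\omega f_j^{t-1}\,|g_l^{t-1}-g_{j_0}^{t-1}|\le\Delta_{t-1},
\]
where $\Delta_{t-1}$ belongs to the parent. By Pinsker's inequality and additivity, any two of the laws $\mu^t_{j,j_0}$ with $u\le j\le v$ are within the square root of \eqref{eq:kl}. Averaging over blocks and public coins, we get $\e\Delta_t\le2\e\Delta_{t-1}+\sqrt{\bar I/T}$. Hence
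\begin{equation}\label{eq:delta}
\e\Delta_{R-1}\le2^{R-1}\sqrt{\bar I/T}.
\end{equation}

\emph{The last message.} Fix a position $j$ in a block of depth $R-1$ that starts at $j_0$. Write $g=g^{R-1}$, $f=f^R$ and $f'=f^{R-1}$. Expectations below are over inputs of type $(j,1)$, with $f,f'$ evaluated at $X$ and $g,h$ at $Y$. The acceptance probabilities under types $(j,1)$ and $(j,0)$ are
\[
P_1(j)=\e\sum_\omega f_{j+1}h_{j+1},\qquad P_0(j)=\e\sum_\omega f_jh_j .
\]
We truncate both factors of the first expression.

First replace $h_{j+1}$ by $\tilde h=\min\{h_{j+1},g_{j_0}\}$. The loss is at most
\[
\e\sum_\omega f'_{j+1}(g_{j+1}-g_{j_0})_+=1-\e\sum_\omega f'_{j+1}\min\{g_{j+1},g_{j_0}\},
\]
where these sums run over $R-1$ messages. Pointwise,
\[
f'_{j+1}\min\{g_{j+1},g_{j_0}\}\ge f'_{j_0}g_{j_0}-(f'_{j_0}-f'_{j+1})_+\,g_{j_0}-f'_{j_0}\,(g_{j_0}-g_{j+1})_+ .
\]
The first term has total mass $1$. Each of the other two involves only one of $X_j,Y_j$, so its total mass is a total variation distance bounded by $\Delta_{R-1}$. The loss is therefore at most $2\Delta_{R-1}$.

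Next replace $f_{j+1}$ by $\tilde f=f_{j+1}\mathbf 1\{f_{j+1}\le e^\beta f_j\}$. Since $\tilde h\le g_{j_0}$, the loss is at most the probability under $\mu^R_{j+1,j_0}$ that $\log(f_{j+1}/f_j)>\beta$. The negative part of a log likelihood ratio has mean at most $1$. So Markov's inequality bounds the loss by
\[
\bigl(\mathrm{KL}(\mu^R_{j+1,j_0}\,\|\,\mu^R_{j,j_0})+1\bigr)/\beta .
\]
By \eqref{eq:kl}, its average is at most $(\bar I/T'+1)/\beta$.

Finally fix $X_{<j}$ and $\omega$, and regard $\tilde f,\tilde h$ as functions of $X_j$ and $Y_j$. Bonami's hypercontractive inequality \cite[Chapter 9]{OD} states that for $\rho$-correlated uniform sign vectors, $\e\tilde f(X_j)\tilde h(Y_j)\le\|\tilde f\|_{1+\rho^2}\|\tilde h\|_2$. The function $\tilde f$ has mean at most $f_j$ and maximum at most $e^\beta f_j$. The function $\tilde h$ has mean at most $h_j$ and maximum at most $g_{j_0}$. Hence
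\[
\|\tilde f\|_{1+\rho^2}\|\tilde h\|_2\le e^{\rho^2\beta}f_j\sqrt{g_{j_0}h_j}.
\]
Since $\e\sum_\omega f_jg_{j_0}=1$, the Cauchy--Schwarz inequality gives $\e\sum_\omega\tilde f\tilde h\le e^{\rho^2\beta}\sqrt{P_0(j)}$. Add the two losses, average over $j$ and the public coins, and use \eqref{eq:delta}.
\end{proof}

\subsection{From one pair to many pairs}

\lowerthm*
\begin{proof}
Let $M$ be the memory and $n'=\lfloor n/2\rfloor$. We may use point sets in any dimension, provided that their squared norms are at most $1/2$ and their distances are at least $2^{1-L}$. Indeed, a Johnson--Lindenstrauss projection to $\Rl^d$ preserves all squared norms and distances up to $1\pm\epsilon$ with probability $0.99$. Applying the algorithm to the images gives estimates within $1\pm3\epsilon$ with probability at least $0.6$.

\emph{The term $nk$.} This is a known counting bound (compare \cite{IW17,AK}), and we include the argument. Let $q=\lfloor(10\epsilon)^{-2}\rfloor$, and choose subsets $S_1,\dots,S_{n'}$ of $\{1,\dots,n'\}$ of size $q$. For orthonormal vectors $e_l,e'_i$, take the points $e_l/2$ and $\bigl(e'_i+q^{-1/2}\sum_{l\in S_i}e_l\bigr)/2$. The squared distance between the $l$th point of the first kind and the $i$th of the second is $\frac34-\frac12q^{-1/2}\mathbf 1\{l\in S_i\}$. The estimates determine all the $S_i$, so
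\begin{equation}\label{eq:nk}
M\ge n'\log_2\binom{n'}q-1=\Omega(nk).
\end{equation}

\emph{The other term.} Set
\[
\rho=20\epsilon,\quad\beta=\frac{\log n}{4\rho^2},\quad\bar I=\frac{R(R+2)M}{n'},\quad T=\lceil100\cdot4^R\bar I\rceil,\quad T'=\lceil20\bar I/\beta\rceil .
\]
By \eqref{eq:nk}, $\Lambda=T^{R-1}T'=O((M/n)^R/k)$. It suffices to show that $L<2\Lambda+2$. Suppose otherwise.

Draw $n'$ independent pairs of strings $(X^i,Y^i)$ as follows. Pick $t$ uniformly from $\{0,\dots,R+1\}$. If $t\le R$, use type $(j,0)$, where $j$ is the first position of a uniform block of depth $t$. If $t=R+1$, use type $(j,1)$ with $j$ uniform. Map each string $w$ of the $i$th pair to the point
\[
\tfrac12e_i\oplus\bigoplus_{l=1}^\Lambda4^{-l}D^{-1/2}w_l .
\]
Alice's points come first in the input. Points of different pairs are at distance at least $1/\sqrt2$. If $D$ is large enough, then with probability $0.99$ the squared distance within every pair is within a factor $1\pm\epsilon$ of
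\[
2\sum_{l=j}^\Lambda16^{-l}-2z\rho\,16^{-j},
\]
where $(j,z)$ is its type. These values are at least $16^{-\Lambda}$, so all distances are at least $2^{1-L}$. The values for two different types have ratio at least $1+15\rho/16$, which exceeds $(1+5\epsilon)/(1-5\epsilon)$. Thus correct estimates determine all the types. Fixing the random numbers of the algorithm and of the projection, we get a deterministic protocol with $R$ messages of $M$ bits in which Bob reports all $n'$ types correctly with probability at least $1/2$.

Let $E^i$ consist of the type $(j,z)$ of pair $i$, the common prefix $X^i_{<j}$, and, if $z=1$, the symbol $Y^i_j$. Given $E^i$, the strings $X^i$ and $Y^i$ are independent. We build a protocol for a single pair. The public coins choose a uniform index $i$ and $E^l$ for all $l\ne i$. The players put their inputs in place $i$, complete their other strings privately, and run the protocol. Bob accepts if the reported types of all other pairs are correct and the reported type of pair $i$ has $z=1$.

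The pairs are independent given $E=(E^1,\dots,E^{n'})$. Therefore
\[
\sum_iI(\Pi;X^i,Y^i\mid E)\le I(\Pi;X^1,Y^1,\dots,X^{n'},Y^{n'}\mid E)\le RM.
\]
Each value of $t$ has probability $1/(R+2)$, so the hypothesis of Lemma~\ref{lem:single} holds with our $\bar I$.

If Bob accepts a pair with $z=0$, then the report is wrong in place $i$ and nowhere else. For different $i$ these events are disjoint. The choice $t=R$ gives type $(j,0)$ with $j$ uniform, and so $P_0\le(R+2)/n'$.

If the whole report is correct, then Bob accepts for every $i$ whose type has $z=1$. The number of such $i$ is binomial with mean $n'/(R+2)$ and standard deviation at most the square root of that mean. Hence $P_1\ge\frac12-\sqrt{(R+2)/n'}$.

On the other hand $\beta\ge\log n$, and Lemma~\ref{lem:single} gives
\[
P_1\le\frac1{10}+\frac1{20}+\frac1{\log n}+n^{1/4}\sqrt{\frac{R+2}{n'}}.
\]
For large $n$ the two bounds contradict each other.
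\end{proof}

\appendix
\section{Technical lemmas}

\begin{lemma}\label{lem:probe}
There is a power of two $\kappa\ge2$ for which \eqref{eq:probe} holds.
\end{lemma}
\begin{proof}
A disagreement in coordinate $a$ requires $|\langle Z_a,x-y\rangle|>4s$, which has probability at most $e^{-8s^2/r^2}$. For $r\le s$, a union bound over sets of coordinates gives $\prob(\text{far})\le2^te^{-2ts^2/r^2}\le e^{-ts^2/r^2}$.

Conversely, the coordinate disagrees whenever $\langle Z_a,x-y\rangle/4s$ lies in $[2,6]$ modulo $8$. The probability of this event depends only on $r/s$, and it tends to $1/2$ as $r/s\to\infty$. Choose $\kappa$ so that it is at least $0.4$ for $r\ge\kappa s$. Hoeffding's inequality gives $\prob(\text{near})\le e^{-2(0.15)^2t}\le e^{-t/25}$.
\end{proof}

\begin{lemma}\label{lem:hash}
For all $D\ge1$ and $M\ge1$ there are a prime $P$ with $\log P=O(M)$ and a homomorphism $\ZZ^D\to\ZZ/P\ZZ$ that is injective on
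\[
\mathcal V=\Bigl\{v\in\ZZ^D:\sum_a\log(2+|v_a|)\le M\Bigr\}.
\]
\end{lemma}
\begin{proof}
Since $\sum_{z\in\ZZ}(2+|z|)^{-3}<1$, we have $|\mathcal V|e^{-3M}\le\sum_{v}\prod_a(2+|v_a|)^{-3}\le1$. Choose a prime $P$ between $2e^{6M}$ and $5e^{6M}$. Entries of vectors in $\mathcal V$ are at most $e^M$ in absolute value, so distinct vectors of $\mathcal V$ are distinct modulo $P$. A uniformly random linear form modulo $P$ takes the same value on two of them with probability $1/P$. The expected number of collisions is less than $1$.
\end{proof}

\end{document}
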